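# Noise Characterizes the Rashomon Ratio of Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The Rashomon ratio of a hypothesis space is the fraction of its models that are nearly optimal. It has been proposed that noise is what makes this ratio large. For decision trees on binary features, we prove this proposal and its converse, with no assumption on the data distribution. Call a label noisy if it depends on the features only through independently perturbed copies of them, by a mechanism of any complexity. For such a label, we bound the accuracy lost by keeping only a random subset of the features, with an optimal constant. Almost every sufficiently deep tree then competes with the best black box. Conversely, if even an $e^{-k}$ fraction of trees is nearly optimal, the label is close to one that is noisy outside a core tree with about $k^2$ splits. Up to polynomial factors and explicit slack in the noise level, the logarithm of the inverse Rashomon ratio is therefore the size of the noise-free part of the label.

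## 1 Introduction

On many tabular problems, models that use different features are about equally accurate. Breiman (2001) named this the Rashomon effect. Semenova et al. (2022) quantified it by the Rashomon ratio and connected large ratios to the existence of simple, accurate models.

Semenova et al. (2023) asked why the ratio is so often large, and suggested that the cause is randomness in the process that generates the labels. Their argument passes through a generalization bound and an analyst's response to overfitting, and its steps are proved in special cases. Two questions remain. Does noise force a large ratio for *every* data distribution? And can a large ratio have any other explanation?

We answer both questions for decision trees. Our model of noise follows the examples in that work. Between the day a person's features are recorded and the day the outcome is decided, each attribute may change, or may never get the chance to matter. The outcome is then an arbitrary function of these perturbed attributes. Some information may escape the perturbation, and we represent it by a decision tree that we call the *noise-free core*.

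Let $k$ be the logarithm of the inverse Rashomon ratio. Let $\kappa$ be the number of splits in the smallest core that approximately explains the label. With $m$ features, our main result (Theorem 8) says that, at fixed tolerance and suitably matched noise levels,

$$k\lesssim \kappa\log m+1 \qquad\text{and}\qquad \kappa\lesssim (k+1)^2\log m .$$

The path between noise and the Rashomon ratio thus runs in both directions. It has four steps.

1. Noise makes features dispensable. A random subset of them predicts almost as well as all of them.
2. As a result, almost every sufficiently deep tree that begins with the core is in the Rashomon set.
3. Conversely, suppose an $e^{-k}$ fraction of trees is accurate. Then a small fixed tree, together with randomly revealed features, is equally accurate.
4. That small tree is a noise-free core for the label.

The features may be dependent in any way, and the benchmark is the best of all predictors.

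## 2 Related Work

**Noise and Rashomon sets.** Semenova et al. (2022) show that uniform label noise does not shrink the true Rashomon set. Semenova et al. (2023) prove that the ratio grows with attribute noise for ridge regression. They also compare ratios of trees of different depths, under assumptions on the leaves and features. Boner et al. (2024) identify several noise models with regularization, and Fox et al. (2026) describe how noise moves and stretches the Rashomon ellipsoids of linear and additive models. Rudin et al. (2024) discuss the implications for policy. To our knowledge, no earlier work bounds the ratio from below for arbitrary distributions and mechanisms, or deduces noise from a large ratio.

**Noise and simple predictors.** Chandrasekaran et al. (2026) use random erasures to approximate noise-stable functions by low-degree polynomials, when the feature distribution satisfies a mixing condition. We assume no such condition and obtain a different kind of simplicity. Predicting from random feature subsets goes back to Ho (1998). Ben-David and Blais (2020) study the related problem of computing with noisy queries.

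**Borrowed tools.** Step 1 begins with the known fact that an erasure channel dominates every channel of the same reliability (Polyanskiy and Wu, 2017; see also Samorodnitsky, 2016). We combine it with the factorization argument of Douglas (1966) and the tensorization of maximal correlation (Witsenhausen, 1975).

Step 3 uses the spread lemma (Alweiss et al., 2021; Frankston et al., 2021; Park and Pham, 2024; Bell, 2023). It also uses the standard device of conditioning on a small set to make a distribution spread (see Kupavskii and Zakharov, 2024). Its conclusion resembles the theorems of Friedgut and Bourgain on coarse thresholds (Friedgut, 1999). The new difficulty is that a tree has exponentially many splits and chooses them adaptively.

## 3 Notation and Definitions

Let $(X,Y)$ have an arbitrary distribution on $\{0,1\}^m\times\{0,1\}$, and let $\eta(x)=\Pr(Y=1\mid X=x)$. Unless stated otherwise, the risk is $L(f)=\mathbb E(Y-f(X))^2$. Its minimum over all functions is $L^*=L(\eta)$. Norms and inner products are in $L^2$ of the distribution of $X$.

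For $S\subseteq[m]$, the cost of using only the features in $S$ is

$$\Delta(S)=\|\eta-\mathbb E[\eta\mid X_S]\|^2=L(\mathbb E[Y\mid X_S])-L^* .$$

No tree repeats a feature along a path. The *cell* of a node is the set of inputs that reach it, and each leaf predicts the best constant for its cell. Let $\mathcal F_d$ be the set of fully grown trees of depth $d$. The Rashomon ratio is

$$R_{ratio}(\mathcal F_d,\gamma)=\frac{|\{T\in\mathcal F_d: L(T)\le L^*+\gamma\}|}{|\mathcal F_d|}.$$

This differs from the ratio of Semenova et al. (2023) in two ways. We fit the leaves instead of enumerating their labels, and we compare with $L^*$ instead of the best tree. The second change only makes lower bounds stronger, and Theorem 7 allows any benchmark.

**Definition 1 (Reliability).** A channel $Z\to Z'$ has *reliability at most $r$* if, for every distribution of $Z$ and every function $\varphi$,

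$$\operatorname{Var}\big(\mathbb E[\varphi(Z)\mid Z']\big)\le r\operatorname{Var}\varphi(Z).$$

Flipping a bit with probability $\rho$ has reliability $(1-2\rho)^2$. The *erasure channel*, which reveals its input with probability $r$ and otherwise outputs a blank, has reliability $r$.

**Definition 2 (Noisy label and noise-free core).** Let $\tau$ be a decision tree, and let $\tau(x)$ be the leaf that contains $x$. We call $\eta$ *$(\tau,r)$-noisy* if

$$\eta(x)=\mathbb E\big[h(\tau(x),X')\mid X=x\big]$$

for some $[0,1]$-valued *mechanism* $h$. Here $X'_1,\dots,X'_m$ are obtained by passing $X_1,\dots,X_m$ through independent channels of reliability at most $r$.

If $\tau$ has no splits, we call $\eta$ *$r$-noisy* and write $V=\operatorname{Var}h(X')\le 1/4$. In that case we also allow a separate bound $r_i\in(0,1]$ for each feature.

Let $\kappa_d(r,\epsilon)$ be the least number of splits in a tree $\tau$ of depth at most $d$ such that $\|\eta-\tilde\eta\|^2\le\epsilon$ for some $(\tau,r)$-noisy $\tilde\eta$. It is infinite if no such tree exists.

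The mechanism may contain interactions of any order and further randomness. For example, adding uniform label noise at rate $\rho$ multiplies $V$ by $(1-2\rho)^2$.

## 4 Noise Leads to Large Rashomon Ratios

### 4.1 Step 1. Noise Makes Features Dispensable

A noisy label can still involve every feature, and the mechanism can exploit dependence among features to undo the noise. Even so, features chosen blindly are enough.

**Theorem 3 (Cost of a random feature subset).** *Let $\eta$ be noisy with reliabilities $r_1,\dots,r_m$, and let $\omega\ge1$. Let $S$ contain each feature $i$ independently with probability $q_i=\omega r_i/(1-r_i+\omega r_i)$, so that the odds of $q_i$ are $\omega$ times the odds of $r_i$. Then*

$$\mathbb E\,\Delta(S)\le\frac{V}{(1+\sqrt\omega)^2}.$$

The proof is in Appendix A. For instance, if each feature flips with probability $0.4$, a random half of the features costs less than $3\%$ of $V$ on average. In the worst case, neither careful selection nor adaptivity does better.

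**Proposition 4 (The constant is optimal).** *Fix $0<r<q<1$, and let $\omega=\frac{q(1-r)}{(1-q)r}$. As $m\to\infty$, there are distributions and $r$-noisy labels, generated by bit flips, for which every tree $T$ of depth at most $qm$ satisfies*

$$L(T)-L^*\ge(1-o(1))\frac{V}{(1+\sqrt\omega)^2}.$$

Theorem 3 gives simple models. It also gives the effect in Breiman's original form, where good models use different variables.

**Corollary 5 (Sparse models and disjoint models).** *Let $\eta$ be noisy with reliabilities $r_i$, and let $0<\gamma\le1/2$.*

1. *Some set $S$ of at most $\gamma^{-1}\sum_i r_i$ features has $\Delta(S)\le\gamma$.*
2. *Suppose all $r_i=r$, and let $t$ be an integer with $2\le t\le2\gamma/r$. The features can be split into $t$ disjoint groups, at least half of which have $\Delta\le\gamma$.*

Proposition 4 and Corollary 5 are proved in Appendices B and C.

### 4.2 Step 2. Almost Every Tree Enters the Rashomon Set

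A random tree shows each input a random subset of the features, so Step 1 bounds the Rashomon ratio directly.

**Theorem 6 (Rashomon ratio under noise).** *Let $1\le d<m$, and let $\eta$ be $r$-noisy with $r\le d/m$. Then, for every $\gamma>0$,*

$$R_{ratio}(\mathcal F_d,\gamma)\ge1-\frac{rm}{2\gamma d}.$$

The proof is in Appendix D. Thresholding the leaves at $1/2$ turns each of these trees into a classifier whose error is within $2\sqrt\gamma$ of the Bayes error.

## 5 Large Rashomon Ratios Lead Back to Noise

### 5.1 Step 3. A Small Core Accounts for the Good Trees

Ratios measured in practice are often far below one, so a useful converse must apply when the ratio is exponentially small.

Let $L(\tau,r)$ be the least risk of a predictor that sees the leaf $\tau(X)$ and the outputs of independent erasure channels of reliability $r$ on all features.

**Theorem 7 (Core of a Rashomon set).** *There is an absolute constant $C$ with the following property. Consider the squared loss or the 0-1 loss. Let $1\le d\le m/2$ and $\delta\in(0,1)$. Suppose at least an $e^{-k}$ fraction of the trees in $\mathcal F_d$ have risk at most $\ell$. Then there is a tree $\tau$ of depth at most $d$, with at most $C\delta^{-4}(k+1)^2\ln m$ splits, such that*

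$$L(\tau,r)\le\ell+\delta\qquad\text{for}\qquad r=\min\Big\{1,\;C\frac dm\ln\frac{2d}\delta\Big\}.$$

A tree in $\mathcal F_d$ has $2^d-1$ splits, while the bound on the size of $\tau$ does not depend on $d$.

The proof is in Appendix E. It first shows that splits on low-probability cells may as well be random. The remaining splits lie on a few long paths, which divide the population into a few groups. Within each group, it fixes a short list of splits and finds the others among the randomly revealed features.

### 5.2 Step 4. The Core and Noise Generate the Label

A nearly optimal predictor that sees only the core and the noisy features is itself a mechanism for the label. Combining this with Step 2 gives the main result.

**Theorem 8 (Noise characterizes the Rashomon ratio).** *Let $k(d,\gamma)=\ln\big(1/R_{ratio}(\mathcal F_d,\gamma)\big)$, and let $C$ be as in Theorem 7. For every data distribution and every $1\le d\le m/2$, the following hold.*

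*(a) For all $r\in(0,1]$ and $\epsilon\ge0$,*

$$k\Big(2d,\;4\epsilon+\frac{2rm}{d}\Big)\le\kappa_d(r,\epsilon)\ln m+\ln2 .$$

*(b) For all $\gamma\ge0$ and $\delta\in(0,1)$, with $r=\min\{1,C\frac dm\ln\frac{2d}\delta\}$,*

$$\kappa_d(r,\gamma+\delta)\le C\delta^{-4}\big(k(d,\gamma)+1\big)^2\ln m .$$

The proof is in Appendix F.

**Completion of the Path.** Someone who knows that an outcome is noisy, apart from a small core, can bound the Rashomon ratio from below before seeing any data. Someone who observes a large ratio can conclude that the data are close to data from such a process.

## 6 Limitations

Part (b) gives a representation of the label and does not identify its cause. A deterministic label carried by many duplicated features is close to a noisy one, because a mechanism can outvote the noise.

The two parts of Theorem 8 do not match exactly. At tolerance $\gamma$, part (a) needs reliability of order $\gamma d/m$, while part (b) supplies order $(d/m)\log(d/\delta)$. We do not know whether the logarithm, or the square of $k$, can be removed.

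The depth in Theorem 6 is proportional to $rm$. Proposition 4 shows that this scale is unavoidable without assumptions on the features.

Our noise acts between the recorded features and the outcome. Errors in recording the features are covered only when they can be written in that form. The forward results concern true risk, and need a uniform convergence argument to transfer to a sample. Theorem 7 applies directly to an empirical distribution. We do not address pattern diversity.

## Conclusion

For decision trees, noise is sufficient for a large Rashomon ratio, and approximate consistency with noise is necessary. Both statements hold for every distribution. When each recorded attribute is only weakly tied to the state that decides the outcome, a fraction of the features suffices to match any black box, and there are many ways to choose that fraction.

## References

- R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 2021.
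- T. Bell. The Park–Pham theorem with optimal convergence rate. *Electronic Journal of Combinatorics*, 2023.
- S. Ben-David and E. Blais. A tight composition theorem for the randomized query complexity of partial functions. *FOCS*, 2020.
- Z. Boner, H. Chen, L. Semenova, R. Parr, and C. Rudin. Using noise to infer aspects of simplicity without learning. *NeurIPS*, 2024.
- L. Breiman. Statistical modeling: The two cultures. *Statistical Science*, 2001.
- G. Chandrasekaran, J. Gaitonde, A. Moitra, and A. Vasilyan. Low-degree learning from localization schemes. arXiv:2604.06109, 2026.
- R. G. Douglas. On majorization, factorization, and range inclusion of operators on Hilbert space. *Proceedings of the AMS*, 1966.
- A. Fox, S. Orellana Mateo, K. Yadav, Y. Sun, Z. Boner, and C. Rudin. What the geometry of good models tells us. arXiv:2612.04475, 2026.
- K. Frankston, J. Kahn, B. Narayanan, and J. Park. Thresholds versus fractional expectation-thresholds. *Annals of Mathematics*, 2021.
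- E. Friedgut, with an appendix by J. Bourgain. Sharp thresholds of graph properties, and the $k$-SAT problem. *Journal of the AMS*, 1999.
- T. K. Ho. The random subspace method for constructing decision forests. *IEEE TPAMI*, 1998.
- R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 1980.
- A. Kupavskii and D. Zakharov. Spread approximations for forbidden intersections problems. *Advances in Mathematics*, 2024.
- J. Park and H. T. Pham. A proof of the Kahn–Kalai conjecture. *Journal of the AMS*, 2024.
- Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, 2017.
- C. Rudin et al. Amazing things come from having many good models. *ICML*, 2024.
- A. Samorodnitsky. On the entropy of a noisy function. *IEEE Transactions on Information Theory*, 2016.
- L. Semenova, C. Rudin, and R. Parr. On the existence of simpler machine learning models. *FAccT*, 2022.
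- L. Semenova, H. Chen, R. Parr, and C. Rudin. A path to simpler models starts with noise. *NeurIPS*, 2023.
- H. S. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics*, 1975.

# Supplemental Materials

## A Proof for Theorem 3

Subtract their common mean from $h$ and $\eta$. This does not change $\Delta$, and it makes $V=\mathbb E h(X')^2$. All functions of $x$ are restricted to the support of $X$.

Let $Q$ contain each $i$ independently with probability $r_i$. Define

$$\Pi_Qg=\mathbb E[g\mid X_Q],\qquad M=\mathbb E_Q\Pi_Q .$$

Each $\Pi_Q$ is an orthogonal projection, and $Q=[m]$ has positive probability. Hence $M$ is invertible.

**Comparison with erasures.** We claim that every $g$ satisfies

$$\mathbb E\big(\mathbb E[g(X)\mid X']\big)^2\le\langle g,Mg\rangle. \tag{1}$$

Replace the channels, one at a time, by erasure channels of reliability $r_i$. At the $i$th replacement, condition on the outputs $O$ of all the other channels, and put $\varphi(X_i)=\mathbb E[g\mid O,X_i]$. Given $X_i$, the $i$th output is independent of everything else. Therefore

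$$\mathbb E[g\mid O,X_i']=\mathbb E[\varphi(X_i)\mid O,X_i'].$$

By Definition 1, the variance of this quantity given $O$ is at most $r_i\operatorname{Var}(\varphi(X_i)\mid O)$. The erasure channel gives exactly that variance, with the same conditional mean. So no replacement decreases the second moment. After all replacements, the second moment is $\mathbb E_Q\|\Pi_Qg\|^2=\langle g,Mg\rangle$, which proves (1).

**An unbiased estimator.** Take $g=M^{-1}\eta$ and $u(Q,x)=\Pi_Qg(x)$. Then $u$ depends on $x$ only through $x_Q$, and $\mathbb E_Qu(Q,x)=\eta(x)$. By Cauchy–Schwarz and (1),

$$\mathbb Eu^2=\langle g,Mg\rangle=\langle g,\eta\rangle=\mathbb E[g(X)h(X')]\le\sqrt{\langle g,Mg\rangle\,V}.$$

Thus $\mathbb Eu^2\le V$. With $a=\|\eta\|^2$, this gives $\mathbb E(u-\eta)^2\le V-a$.

**Reducing the variance.** Generate $Q$ from $S$ by keeping each $i\in S$ independently with probability $r_i/q_i$. Set $w(S,x)=\mathbb E[u(Q,x)\mid S]$. This depends on $x$ only through $x_S$, and $\mathbb E_Sw(S,x)=\eta(x)$.

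If $r_i=1$, then $i$ always belongs to both sets. Otherwise, let $\chi_i$ and $\psi_i$ be the indicators of $i\in Q$ and $i\in S$, standardized to mean zero and variance one. Then

$$\mathbb E[\chi_i\mid S]=\sqrt{\frac{r_i(1-q_i)}{q_i(1-r_i)}}\;\psi_i=\omega^{-1/2}\psi_i .$$

For fixed $x$, expand $u(\cdot,x)-\eta(x)$ in the orthonormal functions $\prod_{i\in A}\chi_i$ with $A\ne\emptyset$. Conditioning on $S$ sends these functions to $\omega^{-|A|/2}\prod_{i\in A}\psi_i$. Since $\omega\geq1$,

$$v:=\mathbb E(w-\eta)^2\le(V-a)/\omega .$$

**Shrinking.** If $a=0$ or $v=0$, we are done. Otherwise, predict $\frac a{a+v}w$. Conditional expectation is the best predictor from $X_S$, and $w-\eta$ is orthogonal to $\eta$. Therefore

$$\mathbb E\Delta(S)\le\frac{av}{a+v}\le\Big(\frac1a+\frac\omega{V-a}\Big)^{-1}\le\frac V{(1+\sqrt\omega)^2},$$

where the last step is Cauchy–Schwarz. ∎

## B Proof for Proposition 4

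Code the features as $\pm1$, and let $Z_j=X_1+\dots+X_j$. We use exchangeable distributions with mean zero, pairwise correlation $c$, and

$$\mathbb E[X_{j+1}\mid X_1,\dots,X_j]=\frac{cZ_j}{1+(j-1)c}.$$

Three standard families have this property:

- For $c=0$, take independent signs.
- For $0<c<1$, take a Pólya urn with initial weight $(1/c-1)/2$ on each sign.
- For $c=-1/(N-1)$ with $N\ge m$ even, sample without replacement from $N/2$ copies of each sign.

So $\Lambda_m=1+(m-1)c$ can be made to converge to any $\Lambda>0$. Choose $\Lambda=(1-r)/(r\sqrt\omega)$.

Flip each feature with probability $(1-\sqrt r)/2$, and let $h(X')=\frac12+\frac1{2m}\sum_iX'_i$. Since $\operatorname{Var}Z_j=j(1+(j-1)c)$,

$$\eta=\frac12+\frac{\sqrt r\,Z_m}{2m},\qquad 4mV=r\Lambda_m+1-r .$$

Refining a tree cannot increase its risk, so it suffices to consider a fully grown tree of depth $d=\lfloor qm\rfloor$. By exchangeability, the values it reads are distributed as $X_1,\dots,X_d$. The conditional mean of $Z_m$ at a leaf is the sum of these values multiplied by $\Lambda_m/(1+(d-1)c)$. The unexplained variance of $Z_m$ is therefore

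$$m\Lambda_m-\frac{d\Lambda_m^2}{1+(d-1)c}=\frac{\Lambda_m(m-d)(1-c)}{1+(d-1)c}.$$

It follows that

$$\frac{L(T)-L^*}V\longrightarrow\frac1{r\Lambda+1-r}\Big(\frac1{r\Lambda}+\frac\omega{1-r}\Big)^{-1}=\frac1{(1+\sqrt\omega)^2}.$$

The random set in Theorem 3 gives the same limit, because $|S|/m\to q$ in probability. ∎

## C Proof for Corollary 5

For part 1, take $\omega=1/(2\gamma)$. Then $\mathbb E\Delta(S)<\gamma/2$ and $\mathbb E|S|\le\omega\sum_ir_i$. By Markov's inequality, some $S$ satisfies both $\Delta(S)\le\gamma$ and $|S|\le2\omega\sum_ir_i$.

For part 2, assign each feature independently and uniformly to one of $t$ groups. Each group is distributed as in Theorem 3, with

$$\omega=\frac{1-r}{(t-1)r}\ge\frac1{tr}\ge1 .$$

Its expected cost is at most $tr/4\le\gamma/2$. Hence some assignment has average cost at most $\gamma/2$, and at least half of its groups have cost at most $\gamma$. ∎

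## D Proof for Theorem 6

A uniform tree in $\mathcal F_d$ is generated by choosing, at each node, a uniform feature among those not yet used on its path. For a fixed $x$, the features on the path of $x$ therefore form a uniform $d$-subset $U$ of $[m]$. The prediction at $x$ is $\mathbb E[\eta\mid X_U=x_U]$. Consequently,

$$\mathbb E_TL(T)-L^*=\mathbb E_U\Delta(U).$$

Let $S$ contain each feature independently with probability $d/m$. The average of $\Delta$ over $j$-subsets is nonincreasing in $j$. Also $\Pr(|S|\le d)\ge1/2$, since an integer mean of a binomial distribution is a median (Kaas and Buhrman, 1980).

Apply Theorem 3 with $\omega=\frac{d(1-r)}{(m-d)r}\ge\frac d{rm}\ge1$. We obtain

$$\mathbb E_U\Delta(U)\le2\,\mathbb E\Delta(S)\le\frac{2V}\omega\le\frac{rm}{2d}. \tag{2}$$

Markov's inequality completes the proof. ∎

## E Proof for Theorem 7

We use the following published result.

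**Lemma 9 (Spread lemma; Frankston et al., 2021; Bell, 2023).** *There is an absolute constant $C_0$ with the following property. Let $P$ be a random subset of a finite set $\Omega$. Suppose that $|P|\le d$ always, and that $\Pr(J\subseteq P)\le\sigma^{|J|}$ for every $J\subseteq\Omega$. For $\beta\in(0,1/2]$, let $\Gamma$ contain each element of $\Omega$ independently with probability $\min\{1,C_0\sigma\ln(2d/\beta)\}$. Then, with probability at least $1-\beta$, the set $\Gamma$ contains some set in the support of $P$.*

Write $\mu$ for the distribution of $X$, and let $T$ be uniform in $\mathcal F_d$. Fix one optimal prediction for each subcube. Note that the loss takes values in $[0,1]$. Set

$$\beta=\frac\delta4,\qquad B=\frac{k+1}{2\beta^2}.$$

### E.1 Splits on light cells can be random

Call a node of $T$ *heavy* if its cell has probability at least $1/B$, and *light* otherwise. The heavy nodes form a subtree that contains the root. The *skeleton* $\mathcal S$ consists of these nodes and their split features.

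An *exit* is a light child of a heavy node. The cells of the exits and of the heavy nodes at depth $d$ partition the cube. We call all these nodes *terminal*.

The skeleton is determined by revealing the features at heavy nodes only. Given $\mathcal S$, the subtrees at the exits are therefore independent and uniform. An exit of mass $\mu_v$ contributes a value in $[0,\mu_v]$ to the risk, and $\sum_v\mu_v^2\le1/B$ over the exits.

Let $\bar L(\mathcal S)=\mathbb E[L(T)\mid\mathcal S]$. Hoeffding's inequality gives

$$\Pr\big(L(T)\le\bar L(\mathcal S)-\beta\mid\mathcal S\big)\le e^{-2\beta^2B}=e^{-k-1}.$$

Since $\Pr(L(T)\le\ell)\ge e^{-k}$, it follows that

$$\Pr\big(\bar L(\mathcal S)\le\ell+\beta\big)\ge e^{-k}-e^{-k-1}\ge e^{-k-1}. \tag{3}$$

### E.2 Fixing the groups

An *end* is a heavy node with no heavy child. A *fork* is a node with two heavy children. Ends have disjoint cells, so there are at most $B$ of them.

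Contract the skeleton by suppressing every node with exactly one heavy child. The result is a decision tree whose splits are the forks and whose leaves are the ends. There are at most $(4m)^j$ decision trees with $j$ splits, so at most $(4m)^B$ contractions are possible.

By (3), there is a fixed tree $\tau_0$ for which the event

$$G=\{\bar L(\mathcal S)\le\ell+\beta\ \text{ and }\ \mathcal S\text{ contracts to }\tau_0\}$$

has probability at least $e^{-k-1}(4m)^{-B}$.

For each leaf $b$ of $\tau_0$, let $A_b$ be its cell. These cells partition the cube, have positive probability, and do not depend on $T$.

### E.3 Each group needs only one path

Suppose that $\mathcal S$ contracts to $\tau_0$. Follow the path from the root to the end $b$, and list its split features $i_1,\dots,i_t$. Include the feature at the end if the end has depth less than $d$.

Let $a_j$ be the value of feature $i_j$ that leads to the next heavy node. For a split at the end itself, set $a_j=0$. Define the *spine*

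$$P_b=\{(j,i_j,a_j):1\le j\le t\}\subseteq\Omega:=[d]\times[m]\times\{0,1\}.$$

For a spine $P$, let $s_P(x)$ be the first $j$ with $x_{i_j}\ne a_j$, or $\infty$ if there is none. An input $x\in A_b$ agrees with $P_b$ at every fork. Hence $s_{P_b}(x)$ determines the terminal node that contains $x$.

Let $U$ be a uniform $d$-subset of $[m]$. Define

$$\ell_b(P)=\mathbb E_U\min_f\;\mathbb E\Big[\mathbf 1_{A_b}(X)\,\mathrm{loss}\big(f(s_P(X),X_U),Y\big)\Big]\in[0,\mu(A_b)].$$

We claim that

$$\sum_b\ell_b(P_b)\le\bar L(\mathcal S). \tag{4}$$

Consider a terminal node $v$ at depth $j$. Below $v$, the random tree shows each input a uniform $(d-j)$-subset of the unused features. It then makes the fixed optimal prediction for the resulting subcube.

The set $U$ contains at least $d-j$ unused features. By symmetry, a uniformly chosen $d-j$ of them have the same distribution as the tree's subset. On $A_b$, a randomized function of $(s_{P_b}(X),U,X_U)$ can therefore reproduce the distribution of the tree's prediction at each input. Randomization cannot improve on the minimum in the definition of $\ell_b$. Summing over $b$ proves (4).

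Put $\bar\ell_b=\mathbb E[\ell_b(P_b)\mid G]$. By (4),

$$\sum_b\bar\ell_b\le\ell+\beta. \tag{5}$$

Now define

$$G_b=G\cap\{\ell_b(P_b)\le\bar\ell_b+\beta\mu(A_b)\}.$$

Since $\bar\ell_b\le\mu(A_b)$, Markov's inequality gives $\Pr(G_b\mid G)\ge\beta/(1+\beta)\ge\beta/2$. Thus $\Pr(G_b)\ge e^{-K}$, where

$$K=k+1+B\ln(4m)+\ln(2/\beta).$$

### E.4 Fixing a few splits on each path

For every $J\subseteq\Omega$,

$$\Pr(\mathcal S\text{ contracts to }\tau_0\text{ and }J\subseteq P_b)\le(2/m)^{|J|}. \tag{6}$$

To see this, walk down from the root of $T$ and reveal one feature at a time. If there is a unique heavy child, move to it. At a fork, take the next direction on the route to $b$ in $\tau_0$. Stop when no such move exists.

If $\mathcal S$ contracts to $\tau_0$, this walk traces $P_b$. Given the past, its $j$th feature is uniform among $m-j+1\ge m/2$ choices. Each triple in $J$ prescribes one of these choices, and two distinct triples with the same position cannot both occur. This proves (6).

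Choose $J_b$ to maximize

$$(m/4)^{|J|}\Pr(J\subseteq P_b\mid G_b).$$

The maximum is at least $1$, the value at $J=\emptyset$. By (6), it is at most $e^K2^{-|J_b|}$. Hence $|J_b|\le2K$.

Let $\nu_b$ be the distribution of $P_b$ given $G_b$ and $J_b\subseteq P_b$. By maximality,

$$\Pr_{P\sim\nu_b}(J\subseteq P\setminus J_b)\le(4/m)^{|J|}\qquad\text{for all }J\subseteq\Omega. \tag{7}$$

We build $\tau$ from $\tau_0$ by attaching a decision list to each leaf $b$. The list goes through the triples $(j,i,a)\in J_b$ in increasing order of $j$, and stops the first time that $x_i\ne a$. We omit features already tested on the route to $b$, since every input in $A_b$ agrees with the spine there.

The features on any path of $\tau$ all belong to a single spine, so $\tau$ has depth at most $d$. Its number of splits is at most

$$B+2BK=O(B^2\ln m)=O\big(\delta^{-4}(k+1)^2\ln m\big).$$

### E.5 Noise supplies the remaining splits

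Let $\Gamma\subseteq\Omega$ be the random set of Lemma 9 with $\sigma=4/m$. Let $W_1$ be the set of features that occur in some triple of $\Gamma$. Each feature lies in $2d$ triples. It therefore belongs to $W_1$ independently of the other features, with probability at most $8C_0(d/m)\ln(2d/\beta)$.

Independently, let $W_2$ contain each feature with probability $\min\{1,8(d/m)\ln(1/\beta)\}$. The Chernoff bound gives $\Pr(|W_2|<d)\le\beta$.

For $C$ large enough, $W_1\cup W_2$ can be enlarged to a set $W$ that contains each feature independently with probability $r$. All these sets are independent of $(X,Y)$. A predictor that sees $W$ can sample $(\Gamma,W_2)$ from its conditional distribution. To bound $L(\tau,r)$, it thus suffices to construct a randomized predictor from $\tau(X)$, $\Gamma$, $W_2$ and $X_{W_1\cup W_2}$.

The leaf $\tau(X)$ identifies the group $A_b$. By (7) and Lemma 9, with probability at least $1-2\beta$ both of the following hold:

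- some $P$ in the support of $\nu_b$ satisfies $P\setminus J_b\subseteq\Gamma$;
- $|W_2|\ge d$.

In that event, select such a $P$ as a function of $b$ and $\Gamma$, and choose a uniform $d$-subset $U$ of $W_2$. Conditional on the event and on $\Gamma$, the set $U$ is a uniform $d$-subset of $[m]$.

The predictor can now compute $s_P(X)$. It observes all features of $P\setminus J_b$, and the leaf $\tau(X)$ gives the first disagreement within $J_b$. It then applies the minimizing function in the definition of $\ell_b(P)$. Because $P$ is in the support of $\nu_b$, its expected loss on $A_b$ is

$$\ell_b(P)\le\bar\ell_b+\beta\mu(A_b).$$

If the event fails, any prediction loses at most $\mu(A_b)$ on $A_b$. Summing over the groups and using (5),

$$L(\tau,r)\le\sum_b\big(\bar\ell_b+3\beta\mu(A_b)\big)\le\ell+4\beta=\ell+\delta .\qquad\blacksquare$$

## F Proof for Theorem 8

**Part (a).** Every tree has excess risk at most $1/4$, so the claim is immediate if $r>d/m$. It is also immediate if $\kappa:=\kappa_d(r,\epsilon)$ is infinite. Otherwise, take $\tau$ and $\tilde\eta$ that attain $\kappa$.

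A uniform $T\in\mathcal F_{2d}$ begins with $\tau$ with probability at least $m^{-\kappa}$. Condition on this event.

Within a leaf of $\tau$, the function $\tilde\eta$ is $r$-noisy for the conditional distribution of $X$. Below that leaf, $T$ shows each input a uniform set of at least $d$ unused features. Together with the features already used, this set can be coupled to contain a uniform $d$-subset of $[m]$. Applying (2) in each leaf gives

$$\mathbb E_T\big\|\tilde\eta-\mathbb E[\tilde\eta\mid T(X)]\big\|^2\le\frac{rm}{2d},$$

where $T(X)$ denotes the leaf that contains $X$.

The optimal leaf values for $\eta$ do at least as well as $\mathbb E[\tilde\eta\mid T(X)]$. Therefore

$$\mathbb E_TL(T)-L^*\le2\|\eta-\tilde\eta\|^2+\frac{rm}d\le2\epsilon+\frac{rm}d .$$

By Markov's inequality, at least half of the trees that begin with $\tau$ have excess risk at most $4\epsilon+2rm/d$. The Rashomon ratio is thus at least $m^{-\kappa}/2$.

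**Part (b).** We may assume that $k(d,\gamma)$ is finite. Apply Theorem 7 with the squared loss and $\ell=L^*+\gamma$. Let $X'$ be the output of the erasure channels, and define

$$h(\tau(X),X')=\mathbb E[Y\mid\tau(X),X'].$$

Given $X$, the variable $X'$ is independent of $Y$. Hence

$$\mathbb E(\eta-h)^2=L(\tau,r)-L^*\le\gamma+\delta .$$

The function $\tilde\eta(x)=\mathbb E[h\mid X=x]$ is $(\tau,r)$-noisy, and Jensen's inequality gives $\|\eta-\tilde\eta\|^2\le\gamma+\delta$. The bounds on the depth and size of $\tau$ are those of Theorem 7. ∎
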